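\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb,hyperref,geometry,enumitem}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\na}{\nabla}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Universality of convex Langevin lattices below the contraction threshold. Application to non-equilibrium phase transitions.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider oscillators on $\Z^d$ with a translation invariant nearest-neighbour potential whose Hessian lies between $\lambda>0$ and $\Lambda$, each coordinate being attached to a Langevin thermostat with friction $\gamma$. When $\gamma>\sqrt\Lambda-\sqrt\lambda$, the parallel coupling contracts and the steady state is unique for all temperatures. We prove that this threshold is a true phase boundary. For every smaller friction and every $d\geqslant1$, chains included, there are such a potential and an assignment of two positive temperatures for which several steady states coexist. This follows from a universality property: below the threshold, convex oscillators at two temperatures simulate general non-gradient systems of interacting diffusions, with errors controlled uniformly in space and time.
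\end{abstract}

\section{Introduction}

\subsection{Two ways of using convexity}

The kinetic Langevin diffusion
\begin{equation}\label{eq:Langevin}
\dd X=Y\dd t\,,\qquad \dd Y=-\na U(X)\dd t-\gamma Y\dd t+\sqrt{2\gamma T}\,\dd W
\end{equation}
describes oscillators whose coordinates are attached to separate thermostats. The temperatures are the entries of the diagonal matrix $T$. Suppose that $0<\lambda\leqslant\na^2U\leqslant\Lambda$. There are two standard ways to turn this into estimates that do not depend on the number of oscillators.

The first one requires equal temperatures. The invariant measure is then a strongly log-concave Gibbs measure, and hypocoercivity gives a dimension-free rate of convergence for every $\gamma>0$, see \cite{Villani,CLW,Lu1}.

The second one is to drive two solutions with the same noise, as in \cite{BGM,DRD}. It ignores the temperatures but requires enough friction. Monmarch\'e \cite[Proposition 4]{Mon}, extending a one-dimensional result of \cite{AAS}, showed that this coupling contracts a Euclidean norm for all potentials of the class if and only if
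\[\gamma\ >\ \gamma_c\ :=\ \sqrt\Lambda-\sqrt\lambda\,.\]
For pinned anharmonic chains at high friction, he deduced convergence rates and logarithmic Sobolev inequalities which are uniform in the length, for any bounded temperature profile. The invariant measure is not explicit in that situation. Lattices with a thermostat at each site are a usual model of heat conduction \cite{BLLO}. For related results on weakly anharmonic chains with thermostats only at the ends, see \cite{Menegaki,Lu2}.

\subsection{A question at low friction}

Neither method applies when the temperatures differ and $\gamma<\gamma_c$. It is tempting to blame the methods. The value $\gamma_c$ is where a particular quadratic form stops decreasing, and nothing happens to the steady state there at equilibrium. It is also observed in \cite{Mon26} that the obstruction to long-time contraction obtained there for non-convex potentials says nothing about convex ones below $\gamma_c$. Thus one may expect that uniform convexity always prevents phase transitions, all the more so for a chain, which is one-dimensional.

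We show that this is false for every $\gamma<\gamma_c$. The mechanism is as follows. A harmonic network filters the noise of the hot thermostats into a steadily rotating direction. This direction modulates the stiffness of a cold oscillator. Below $\gamma_c$, the modulation can be made strong enough to cancel the friction on one mode. The left and right eigenvectors of this neutral mode are different, and for this reason a weak \emph{potential} interaction can impose on it an \emph{arbitrary} vector field.

\subsection{Related constructions}

Several of these ideas have a history. The instability caused by a rotating anisotropic stiffness is classical for rotors \cite{Smith}, and parametric oscillators were used as logical elements in \cite{Goto}, in both cases with an external periodic drive. The link between unequal temperatures and non-reciprocal forces is reviewed in \cite{FV}, and the approximation of static functions by thermodynamic networks is discussed in \cite{LB}. Bou-Rabee \cite{BR} obtains mixing lower bounds for strongly convex potentials from a different source, namely cycles created by time discretisation.

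In dimension $d\geqslant2$ we use Toom's stability theorem \cite{Toom}. In dimension one, the method comes from the hierarchical automata of Tsirelson \cite{Tsirelson} and G\'acs \cite{Gacs}: blocks of cells simulate more reliable cells, and it takes two separate faults to produce a fault at the next level. Tsirelson's rules depend on space and on time, which \eqref{eq:Langevin} does not allow. Those of G\'acs are homogeneous and work in continuous time, at the price of a very long proof. We give a short self-contained construction whose rules depend on space only, and whose assumptions are weak enough to be met by diffusions.

\subsection{Main contributions and organisation}

We obtain the following results.
\begin{itemize}
\item The contraction threshold $\gamma_c$ is the threshold for uniqueness of steady states of convex lattices, in every dimension (Theorem~\ref{thm:main}). In particular, a uniformly convex nearest-neighbour chain can have a phase transition.
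\item Below $\gamma_c$, convex lattices at two temperatures simulate any system of Ornstein--Uhlenbeck processes with smooth bounded nearest-neighbour interactions of finitely many types (Theorem~\ref{thm:univ}).
\end{itemize}
Section~\ref{sec:threshold} states the main theorem and proves its high friction part. Section~\ref{sec:simul} proves the simulation theorem. Section~\ref{sec:phase}, which uses Section~\ref{sec:simul} only through Section~\ref{subsec:statement}, constructs the phase transitions.

\subsection*{Notations}

We write $|\cdot|$ for Euclidean and operator norms, and measure distances in $\Z^d$ with the maximum norm. Inequalities between symmetric operators refer to quadratic forms. The canonical basis is $(\mathbf e_l)$, and $\mathcal N=\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$. The class $\mathcal C_b^\infty$ consists of smooth functions which are bounded together with all their derivatives. The constants $c,C>0$ may change from line to line.

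\section{The friction threshold for lattices of oscillators}\label{sec:threshold}

Each site $i\in\Z^d$ carries a position $X_i\in\R^p$ and a velocity $Y_i\in\R^p$, which solve
\begin{equation}\label{eq:lattice}
\left\{\begin{array}{rcl}
\dd X_i&=&Y_i\dd t\\
\dd Y_i&=&-\na_{x_i}U(X)\dd t-\gamma Y_i\dd t+\sqrt{2\gamma T_i}\,\dd W_i\,,
\end{array}\right.
\end{equation}
where the $W_i$ are independent Brownian motions and the $T_i$ are non-negative diagonal matrices, bounded uniformly in $i$. The potential is the formal sum
\[U(x)=\sum_{i\in\Z^d}\sum_{j\in\mathcal N}V_j(x_i,x_{i+j})\,.\]

\begin{assu}\label{assu}
The functions $V_j$ are smooth, with bounded derivatives of all orders $\geqslant2$. For every configuration $x$, $\lambda\leqslant\na^2U(x)\leqslant\Lambda$ on $\ell^2(\Z^d,\R^p)$.
\end{assu}

For $\theta>0$, let $\mathcal H_\theta$ be the Hilbert space of configurations $z=(x,y)$ with squared norm $\sum_ie^{-2\theta|i|}|z_i|^2$. The drift is Lipschitz on each $\mathcal H_\theta$, so \eqref{eq:lattice} has unique strong solutions and defines a Feller semigroup there. A \emph{steady state} is an invariant probability measure $\nu$ on $\mathcal H_1$ such that $\sup_i\int|z_i|^2\dd\nu<\infty$.

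Measures which satisfy this bound uniformly are tight, because $\mathcal H_{1/2}$ embeds compactly in $\mathcal H_1$. Hence, if a solution has second moments bounded in $i$ and $t$, the time averages of its law have limit points, and these are steady states.

\subsection{Main result}

\begin{thm}\label{thm:main}
Let $0<\lambda<\Lambda$, $\gamma>0$ and $d\geqslant1$.
\begin{enumerate}[label=(\roman*)]
\item If $\gamma>\sqrt\Lambda-\sqrt\lambda$, then \eqref{eq:lattice} has exactly one steady state, for all $p$, all $U$ satisfying Assumption~\ref{assu} and all $(T_i)$.
\item If $\gamma<\sqrt\Lambda-\sqrt\lambda$, then there exist $p$, a potential $U$ satisfying Assumption~\ref{assu}, temperatures $0<T_-<T_+$ and matrices $T_i$ with diagonal entries in $\{T_-,T_+\}$ such that \eqref{eq:lattice} has at least two steady states. For $d\geqslant2$, the matrix $T_i$ does not depend on $i$ and the two steady states are translation invariant.
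\end{enumerate}
\end{thm}

\noindent\textbf{Remarks:}
\begin{itemize}
\item Part (i) is the argument of \cite{Mon} in a weighted space. The new statement is (ii).
\item The theorem has a consequence for finite systems. Let $P_t^N$ be the semigroup in $[-N,N]^d$, the other oscillators being frozen at $0$. The steady states that we construct are distinguished by a Lipschitz function of $x_0$. Starting from either of them, Gronwall's lemma in $\mathcal H_1$ shows that the finite and infinite systems differ at the origin by at most $Ce^{Ct-N/2}$ in $L^1$. So two laws at Wasserstein distance $O(N^{d/2})$ are still at distance at least $c$ at time $cN$. Any bound $\mathcal W_1(\nu P_t^N,\nu'P_t^N)\leqslant C_Ne^{-\rho_Nt}\mathcal W_1(\nu,\nu')$ with polynomial $C_N$ therefore has $\rho_N=O(\ln N/N)$. No other coupling can extend the uniform rates of \cite{Mon} to the whole class below $\gamma_c$.
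\item We do not decide the case $\gamma=\gamma_c$. In our examples $p$ and $T_+/T_-$ are large, the $V_j$ are general pair potentials rather than springs $F(x_i-x_{i+j})$, and each site has both hot and cold coordinates. For $d=1$ the temperature profile is hierarchical, and we do not prove that it can be taken periodic.
\end{itemize}

\subsection{High friction}

The next lemma is a quantitative version of the contraction in \cite{Mon}. It will be needed on both sides of the threshold.

\begin{lem}\label{lem:contraction}
Let $\lambda\leqslant\lambda'\leqslant\Lambda'\leqslant\Lambda$ be such that $\delta:=\gamma-\sqrt{\Lambda'}+\sqrt{\lambda'}>0$. In a Hilbert space, let $\ddot x+\gamma\dot x+H_tx=F_t$, with $H_t$ symmetric and $\lambda'\leqslant H_t\leqslant\Lambda'$. Then $z=(x,\dot x)$ satisfies, for $s\leqslant t$,
\[|z_t|\leqslant Ce^{-c\delta(t-s)}|z_s|+C\int_s^te^{-c\delta(t-u)}|F_u|\dd u\,,\]
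where $c,C$ depend only on $\lambda,\Lambda,\gamma$.
\end{lem}

\begin{proof}
By Duhamel's formula we may take $F=0$. With $m=\sqrt{\lambda'\Lambda'}$, the form $\mathcal Q=|\dot x|^2+\gamma x\cdot\dot x+(m+\gamma^2/2)|x|^2$ is uniformly equivalent to $|z|^2$, and
\[\dot{\mathcal Q}=-\gamma|\dot x|^2-2\dot x\cdot(H_t-m)x-\gamma x\cdot H_tx\,.\]
Since $(H_t-m)^2-(\gamma-\delta)^2H_t=(H_t-\lambda')(H_t-\Lambda')\leqslant0$, the middle term is at most $(\gamma-\delta)(|\dot x|^2+x\cdot H_tx)$. Thus $\dot{\mathcal Q}\leqslant-c\delta\mathcal Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The difference of two solutions with the same noise solves $\ddot x+\gamma\dot x+H_tx=0$, where $H_t$ is an average of Hessians. This operator only connects neighbours, so conjugating it by the weights $e^{-\theta|i-i_0|}$ changes it by $O(\theta)$ in norm, uniformly in $i_0$. For small $\theta$, Lemma~\ref{lem:contraction} and Gronwall's lemma give exponential decay of the weighted difference. Steady states have a second moment in $\mathcal H_\theta$, so there is at most one.

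For existence, start from $0$ and compare $X$ with the solution $X'$ for the potential $\lambda|x|^2/2$. The difference solves the same type of equation with the force $\lambda X'-\na U(X')$, whose coordinates are bounded in $L^2$. The weighted estimate bounds the second moments at $i_0$, uniformly in $i_0$ and $t$.
\end{proof}

\section{Simulation of diffusions by convex oscillators}\label{sec:simul}

Throughout this section, $0<\gamma<\gamma_c$.

\subsection{Statement}\label{subsec:statement}

On an infinite lattice errors cannot be small everywhere, so we measure them through exponential moments. A \emph{field} is a measurable process $r=(r_i(t))_{i\in\Z^d,t\in\R}$ with values in a Euclidean space. Write $\langle\varphi,|r|\rangle=\sum_i\int\varphi_i(t)|r_i(t)|\dd t$, and let $\|r\|_*$ be the infimum of the $\varepsilon>0$ such that
\[\E\exp\big(\langle\varphi,|r|\rangle/\varepsilon\big)\leqslant\exp\langle\varphi,1\rangle\]
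for all deterministic $\varphi:\Z^d\times\R\to[0,1]$ with bounded support. By Jensen's inequality, $\E|r_i(t)|\leqslant\|r\|_*$ for almost all $t$.

\begin{lem}\label{lem:norm}
\begin{enumerate}[label=(\roman*)]
\item $\|\cdot\|_*$ is a seminorm. It is monotone in $|r|$, invariant under translations of space and time, and $\|1\|_*=1$. For convolutions in time, $\|h*r\|_*\leqslant\|h\|_{L^1}\|r\|_*$. For $\eta\leqslant1$, $\|r(\cdot/\eta)\|_*\leqslant\|r\|_*$.
\item Let $r_i(t)=\psi_i\big(\int h_i(t-s)\dd W_i(s)\big)$, with independent two-sided Brownian motions $W_i$, matrix-valued $h_i\in L^1\cap L^2$, and $1$-Lipschitz $\psi_i\geqslant0$. Then
\[\|r\|_*\leqslant2\sup_i\E r_i(0)+\sup_i\|h_i\|_{L^1}\,.\]
\end{enumerate}
\end{lem}

\begin{proof}
The triangle and convolution inequalities follow from the convexity of the exponential. For the time change, replace $\varphi$ by $\eta\varphi(\eta\,\cdot)$. The rest of (i) is immediate. In (ii), Young's inequality shows that $\langle\varphi,r\rangle$ is Lipschitz along Cameron--Martin shifts, with constant $L=\sup_i\|h_i\|_{L^1}\langle\varphi,1\rangle^{1/2}$. Gaussian concentration \cite{Ledoux} gives $\ln\E e^{\langle\varphi,r\rangle/\varepsilon}\leqslant\E\langle\varphi,r\rangle/\varepsilon+L^2/(2\varepsilon^2)$, which concludes.
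\end{proof}

The system to be simulated is specified by $m\geqslant1$, $\sigma\geqslant0$, a finite set $\mathcal S$ of \emph{types}, and functions $f_j^\tau\in\mathcal C_b^\infty(\R^m\times\R^m,\R^m)$ for $j\in\mathcal N$, $\tau\in\mathcal S$. No symmetry or gradient structure is assumed. Given types $(\tau_i)_{i\in\Z^d}$ and $b\in[-1,1]^m$, set
\[f_i(t,a)=\sum_{j\in\mathcal N}f_j^{\tau_i}(a_i,a_{i+j})\quad\text{for }t\geqslant0\,,\qquad f_i(t,a)=b\quad\text{for }t<0\,.\]
Negative times only serve to prepare an initial condition around $b$.

\begin{thm}\label{thm:univ}
Given $d,m,\sigma,(f_j^\tau)$ and $\varepsilon>0$, there exist $p$, a potential $U$ satisfying Assumption~\ref{assu}, $0<T_-<T_+$, diagonal matrices $(T^\tau)_{\tau\in\mathcal S}$ with diagonal entries in $\{T_-,T_+\}$, $\eta>0$ and a Lipschitz map $\mathcal A:\R^p\to\R^m$ with the following property.

For all $(\tau_i)$ and $b$, there is a solution $(X,Y)$ of \eqref{eq:lattice} on $\R_+$ with $T_i=T^{\tau_i}$ and, on the same probability space, there are independent Brownian motions $B_i$ and fields $a,r$, adapted to a filtration for which the $B_i$ are Brownian, such that
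\begin{equation}\label{eq:slow}
\dd a_i=\big(-a_i+f_i(t,a)+r_i\big)\dd t+\sigma\dd B_i\,,\qquad t\in\R\,,
\end{equation}
\begin{equation}\label{eq:errors}
\|r\|_*\leqslant\varepsilon\,,\qquad\big\|\mathbf 1_{t\geqslant0}\big(a_i(t)-\mathcal A(X_i(t/\eta))\big)\big\|_*\leqslant\varepsilon\,.
\end{equation}
The second moments of $a_i(t),X_i(t),Y_i(t)$ are bounded uniformly in $i,t,b$ and $(\tau_i)$.
\end{thm}

\noindent\textbf{Remarks:}
\begin{itemize}
\item The potential does not depend on $(\tau_i)$. Each site reads its type from its temperatures.
\item The statement is false for $\gamma>\gamma_c$, since Section~\ref{sec:phase} derives from it the existence of several steady states.
\end{itemize}

For the proof, which takes the rest of this section, fix $\alpha,\beta,\omega$ such that
\[\sqrt\lambda<\alpha<\beta<\sqrt\Lambda\,,\qquad\beta-\alpha=\gamma\,,\qquad\omega=\sqrt{\alpha\beta}\,.\]
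This is the only use of the condition $\gamma<\gamma_c$.

\subsection{Harmonic filters}

Although all its modes have the same friction, a harmonic network can approximate any causal filter.

\begin{lem}\label{lem:filter}
Let $h_1,h_2\in\mathcal C_c^\infty(0,\infty)$. There exist a symmetric matrix $K$ with $\alpha^2\leqslant K\leqslant\beta^2$ and vectors $v_1,v_2$ such that, for the solution of
\[\ddot G+\gamma\dot G+KG=0\,,\qquad G(0)=0\,,\qquad\dot G(0)=\mathbf e_1\,,\]
the functions $v_1\cdot G$ and $v_2\cdot G$ are as close as desired to $h_1$ and $h_2$ in $L^1\cap H^1(\R_+)$.
\end{lem}

\begin{proof}
Let $G_\nu(t)=e^{-\gamma t/2}\sin(\nu t)$. The map $\nu\mapsto G_\nu\in L^1\cap H^1$ is real analytic. The interval $I=\{\nu>0:\alpha^2<\nu^2+\gamma^2/4<\beta^2\}$ is not empty, as $\beta>\gamma$. A continuous linear form which vanishes on $G_\nu$ for $\nu\in I$ thus vanishes on all the $G_\nu$. It then vanishes on each $h\in\mathcal C_c^\infty(0,\infty)$, because the sine inversion formula for $e^{\gamma t/2}h$ writes $h$ as an integral of the $G_\nu$ against a rapidly decaying function. By the Hahn--Banach theorem, $h_1,h_2$ are approximated by linear combinations of $G_{\nu_1},\dots,G_{\nu_n}$ with $\nu_l\in I$. Take $K$ with eigenvalues $\nu_l^2+\gamma^2/4$ and with no eigenvector of the chosen orthonormal eigenbasis orthogonal to $\mathbf e_1$. In this basis, the coordinates of $G$ are non-zero multiples of the $G_{\nu_l}$.
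\end{proof}

A \emph{source} is a symmetric matrix $K$ on some $\R^{p'}$ with $\alpha^2\leqslant K\leqslant\beta^2$, together with a set of \emph{hot} coordinates for each type. Given $(\tau_i)$, let $g_i^*$ be the position in the stationary solution of \eqref{eq:Langevin} driven by $W_i$, with potential $g\cdot Kg/2$, temperature $1$ on the hot coordinates of $\tau_i$ and temperature $0$ on the others. Let $\mathcal O\subset\R^k\times\R^k$ be the set of orthonormal pairs. Fix a smooth $\chi:\R_+\to[0,1]$ which vanishes near $0$ and equals $1$ on $[1/2,\infty)$.

\begin{lem}\label{lem:source}
For all $\eta,\varepsilon_0>0$, there exist a source, an integer $k$, linear maps $\xi_1,\xi_2:\R^{p'}\to\R^k$ and $\zeta:\R^{p'}\to\R^m$, and functions $\chi^\tau\in\mathcal C_b^\infty(\R^{p'},[0,1])$ such that the following fields have norm at most $\varepsilon_0$, for all $(\tau_i)$:
\[\mathrm{dist}\big((\xi_1^*,\xi_2^*),\mathcal O\big)\,,\quad\dot\xi_1^*-\omega\xi_2^*\,,\quad\dot\xi_2^*+\omega\xi_1^*\,,\quad\zeta(g_i^*)-\zeta_i^\circ\,,\quad\chi^\tau(g_i^*)-\mathbf 1_{\tau=\tau_i}\,.\]
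Here $\xi_\iota^*=\xi_\iota(g_i^*)$ for $\iota=1,2$, and $\zeta_i^\circ(t)=\sqrt\eta\int_{-\infty}^te^{-\eta(t-s)}\dd W_i'(s)$, where $W_i'$ consists of $m$ coordinates of $W_i$.
\end{lem}

\begin{proof}
The matrix $K$ is block diagonal, with three groups of blocks.

Take $\varphi\in\mathcal C_c^\infty(0,\infty)$ with $\int\varphi^2=2$, and let $(h_1,h_2)(t)=n^{-1/2}\varphi(t/n)(\cos\omega t,-\sin\omega t)$. For large $n$, this pair is almost orthonormal in $L^2$, and $h_1'-\omega h_2$ and $h_2'+\omega h_1$ are small in $L^2$. The same holds for approximations $\tilde h_\iota=v_\iota\cdot G$ given by Lemma~\ref{lem:filter}. Use $k$ copies $g^1,\dots,g^k$ of this filter, with only the first coordinate of each being hot, and set $\xi_\iota(g)=(2\gamma k)^{-1/2}(v_\iota\cdot g^l)_{l\leqslant k}$. Then $\xi_\iota^*$ is a stochastic convolution with kernel $k^{-1/2}\tilde h_\iota I_k$. Since $\tilde h_\iota(0)=0$, its derivative has kernel $k^{-1/2}\tilde h_\iota'I_k$.

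The second and third fields thus have small means, uniformly in $k$. As $k\to\infty$, the Gram matrix of $(\xi_1^*,\xi_2^*)$ converges in $L^1$ to that of $(\tilde h_1,\tilde h_2)$. By polar decomposition, the first field is at most the Frobenius distance from this matrix to $I_2$, so its mean is small for large $k$. The last term in Lemma~\ref{lem:norm}(ii) is $O(k^{-1/2})$, which settles these three fields.

For $\zeta$, use $m$ copies of a filter which approximates $\sqrt\eta e^{-\eta t}$ in $L^1\cap L^2$, and apply Lemma~\ref{lem:norm}(ii) again.

Finally, for each $\tau$, add a block $\beta^2I_k$ with coordinates $g^\tau$, all hot for the type $\tau$ and none hot for the other types. Set $\chi^\tau(g)=\chi(\beta|g^\tau|/\sqrt k)$. Then $\chi^\tau(g_i^*)=0$ if $\tau_i\neq\tau$. If $\tau_i=\tau$, the coordinates of this block are independent with variance $\beta^{-2}$, and the law of large numbers with Lemma~\ref{lem:norm}(ii) concludes.
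\end{proof}

\subsection{Definition of the potential}

The parameters are chosen in the following order: $\eta$ small, then $\varepsilon_0$ small (which determines the source and $k$), then $\Theta$ large. Constants denoted by $C$ or $O(\cdot)$ depend on none of them.

The position at a site is $x=(g,q^1,\dots,q^m)\in\R^{p'}\times(\R^k)^m$. For a site of type $\tau$, the hot coordinates of $g$ have temperature $T_+=\Theta$, and all other coordinates have temperature $T_-=1/\Theta$.

We need a cut-off $\pi:\R^k\to\R^k$ with compact support such that
\begin{equation}\label{eq:cutoff}
\pi(q)=q\ \text{ for }|q|\leqslant R\,,\qquad|\na\pi|\leqslant1\,,\qquad(1+|q|)|\na^2\pi(q)|\leqslant\eta^2\,.
\end{equation}
The radius $R\geqslant1$ will be fixed after \eqref{eq:apriori}, and no constant $C$ up to that point depends on it. One can take $\pi(q)=\chi_0(\delta\ln(|q|/R))q$, where $\chi_0$ decreases smoothly from $1$ on $\R_-$ to $0$ on $[1,\infty)$ and $\delta$ is a small multiple of $\eta^2$. The radius of the support does not depend on $k$.

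Let $\hat\xi_\iota$ be the image of $\xi_\iota(g/\sqrt\Theta)$ by the map $\xi\mapsto\chi(|\xi|)\xi/|\xi|$, so that $|\hat\xi_\iota|\leqslant1$. Define functions of $x$ with values in $\R^m$ by
\[u_\iota^l=\hat\xi_\iota\cdot\pi(q^l)\,,\qquad\mathcal A=\frac{u_1}{\sqrt\beta}+\sigma\zeta(g/\sqrt\Theta)\,,\qquad\mathcal B^l=\sin\big(\sqrt\alpha\,u_1^l+\sqrt\beta\,u_2^l\big)\,.\]
With $c_1=(\alpha+\beta)^2/\beta$, $c_2=(\alpha+\beta)^2/(2\omega)$ and $\kappa=\beta^2-\alpha^2-c_1\eta$, set
\begin{align*}
U&=\frac12\sum_i\Big(g_i\cdot Kg_i+\beta^2|q_i|^2-\kappa|u_1(x_i)|^2\Big)-\eta U_1\,,\\
U_1&=c_2\sum_i\mathcal B(x_i)\cdot\sum_{\tau\in\mathcal S,\,j\in\mathcal N}\chi^\tau(g_i/\sqrt\Theta)\,f_j^\tau\big(\mathcal A(x_i),\mathcal A(x_{i+j})\big)\,.
\end{align*}

Let us check Assumption~\ref{assu}. The potential is a quadratic form plus pair terms in $\mathcal C_b^\infty$. For fixed $\hat\xi_1$, by \eqref{eq:cutoff}, the function $\Phi(q)=\beta^2|q|^2/2-\kappa(\hat\xi_1\cdot\pi(q))^2/2$ on $\R^k$ satisfies
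\begin{equation}\label{eq:Phi}
\na\Phi(0)=0\,,\qquad\alpha^2+c_1\eta-C\eta^2\leqslant\na^2\Phi\leqslant\beta^2+C\eta^2\,.
\end{equation}
The derivatives of $U_1$ with respect to the variables $u_\iota^l(x_i)$ are bounded by $C$, and each variable interacts with a bounded number of others. Hence $\na_q^2U_1$ has norm at most $C$ on $\ell^2$. The non-quadratic terms depend on $g$ only through $g/\sqrt\Theta$, so all their derivatives involving $g$ vanish uniformly as $\Theta\to\infty$. Thus $\alpha^2-C\eta\leqslant\na^2U\leqslant\beta^2+C\eta$ for large $\Theta$, and Assumption~\ref{assu} holds when $\eta$ is small.

\subsection{The slow variables}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
For $t<0$, replace the inner sum in $U_1$ by $b$. The sites are then decoupled, and each has a stable linear drift with a bounded perturbation. Run them independently in a stationary regime until time $0$, and continue with \eqref{eq:lattice}. By variation of constants, the solution on $\R$ is the stationary Gaussian solution for the quadratic part of $U$, plus a uniformly bounded process. This gives the moment bounds on $(X,Y)$.

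Call a field \emph{negligible}, and denote it by $o_*$, if the upper limit of its norm as $\Theta\to\infty$ is at most $C(\eta)\varepsilon_0$, uniformly in $(\tau_i)$ and $b$. Here $C(\eta)$ denotes a constant which may depend on $\eta$ and $R$, but not on $\varepsilon_0$ or $k$. Write $O_*(\eta^n)$ for the sum of a negligible field and a field of norm $O(\eta^n)$.

The field $g_i/\sqrt\Theta-g_i^*$ is due to the cold thermostats and to the bounded force, and its norm tends to $0$ as $\Theta\to\infty$. By Lemma~\ref{lem:source},
\begin{equation}\label{eq:frame}
\hat\xi_\iota=\xi_\iota^*+o_*\,,\qquad\hat\xi_\iota\cdot\hat\xi_{\iota'}=\mathbf 1_{\iota=\iota'}+o_*\,.
\end{equation}

\step{The cut-off is rarely active.} Consider $q=q_i^l$, dropping the indices. Write $q=q^\circ+\bar q$, where the Gaussian part $q^\circ$ has temperature $1/\Theta$ and is negligible. With $F_\iota=\eta\,\partial U_1/\partial u_\iota^l(x_i)$, which is bounded by $C\eta$,
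\begin{equation}\label{eq:qbar}
\ddot{\bar q}+\gamma\dot{\bar q}+\beta^2\bar q=\na\pi(q)\big[(\kappa u_1+F_1)\hat\xi_1+F_2\hat\xi_2\big]\,.
\end{equation}
In particular $|\bar q|+|\dot{\bar q}|\leqslant C(\eta)$. The same equation also reads
\[\ddot{\bar q}+\gamma\dot{\bar q}+\na\Phi(\bar q)=O(\eta+|q^\circ|)\,.\]
By \eqref{eq:Phi} and $\beta-\alpha=\gamma$, we have $\na\Phi(\bar q)=H_t\bar q$ with $H_t$ as in Lemma~\ref{lem:contraction} and $\delta\geqslant c\eta$. This holds whatever the motion of $\hat\xi_1$. Letting $s\to-\infty$ in that lemma,
\begin{equation}\label{eq:apriori}
|\bar q(t)|\leqslant C_0+C\int_{-\infty}^te^{-c\eta(t-s)}|q^\circ(s)|\dd s\,,
\end{equation}
where $C_0$ does not depend on $\eta$ or $R$. We fix $R=C_0+1$. Then $\mathbf 1_{|q|>R}\leqslant(|q|-C_0)_+$ is negligible. Therefore
\begin{equation}\label{eq:nocut}
\pi(q)=\bar q+o_*\,,\qquad\na\pi(q)=I_k+o_*\,,\qquad u_\iota=O_*(1)\,,
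\end{equation}
where the matrix error is measured in operator norm.

\step{The rotating frame.} Let $w=(\xi_1^*\cdot\bar q,\ \xi_2^*\cdot\bar q,\ \xi_1^*\cdot\dot{\bar q},\ \xi_2^*\cdot\dot{\bar q})$. A negligible field remains so when multiplied by a quantity bounded by $C(\eta)$. Hence Lemma~\ref{lem:source} and \eqref{eq:frame}, \eqref{eq:qbar}, \eqref{eq:nocut} give $u_\iota=w_\iota+o_*$ and
\begin{equation}\label{eq:w}
\dot w=\mathsf Mw+\begin{pmatrix}0\\0\\F_1-c_1\eta u_1\\F_2\end{pmatrix}+o_*\,,\qquad
\mathsf M=\begin{pmatrix}0&\omega&1&0\\-\omega&0&0&1\\-\alpha^2&0&-\gamma&\omega\\0&-\beta^2&-\omega&-\gamma\end{pmatrix}.
\end{equation}
Using $\gamma=\beta-\alpha$ and $\omega^2=\alpha\beta$, the characteristic polynomial of $\mathsf M$ is
\[s(s+\gamma)\big(s^2+\gamma s+(\alpha+\beta)^2\big)\,.\]
So $0$ is a simple eigenvalue and the three others have negative real parts. The right and left kernels are spanned by
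\[v=\big(\sqrt\beta,-\sqrt\alpha,\omega\sqrt\alpha,\omega\sqrt\beta\big)\,,\qquad v^*=\frac{\big(\beta^{3/2},-\alpha^{3/2},\sqrt\beta,\sqrt\alpha\big)}{(\alpha+\beta)^2}\,,\qquad v^*\cdot v=1\,.\]
Set $\bar a=v^*\cdot w$. The forcing in \eqref{eq:w} is $O_*(\eta)$. Since $w$ is bounded in $L^2$, the stable component $w-\bar av$ is the convolution of this forcing with an exponentially decaying kernel. Thus $w=\bar av+O_*(\eta)$, and for all $i$ and $l$,
\begin{equation}\label{eq:readwrite}
u_1=\sqrt\beta\,\bar a+O_*(\eta)\,,\qquad\sqrt\alpha\,u_1+\sqrt\beta\,u_2=O_*(\eta)\,.
\end{equation}

\step{The effective equation.} Collect the $m$ variables $\bar a$ of the site $i$ in $\bar a_i\in\R^m$. The first relation in \eqref{eq:readwrite} gives $\mathcal A(X_i)=\bar a_i+\sigma\zeta_i^\circ+O_*(\eta)$. The second gives $\mathcal B(X_i)=O_*(\eta)$, and shows that the corresponding cosines equal $1+O_*(\eta)$. When $U_1$ is differentiated, every term where the derivative falls on $f_j^\tau$ keeps a factor $\mathcal B$. These terms are the reaction forces, and they are of higher order:
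\[(F_1,F_2)=\eta c_2\big(\sqrt\alpha,\sqrt\beta\big)f_i^l(t,\bar a+\sigma\zeta^\circ)+O_*(\eta^2)\,.\]
Take the scalar product of \eqref{eq:w} with $v^*$. By the choice of $c_1$ and $c_2$,
\[\dot{\bar a}_i=\eta\big(-\bar a_i+f_i(t,\bar a+\sigma\zeta^\circ)\big)+O_*(\eta^2)\,.\]
Now let $a(t)=(\bar a+\sigma\zeta^\circ)(t/\eta)$ and $B_i(t)=\sqrt\eta\,W_i'(t/\eta)$. The second moments of $a$ are bounded, and \eqref{eq:slow} holds. By Lemma~\ref{lem:norm}(i), both fields in \eqref{eq:errors} are $O_*(\eta)$. Choosing $\eta$, then $\varepsilon_0$, then $\Theta$ concludes.
\end{proof}

\section{Application to phase transitions}\label{sec:phase}

It remains to find drifts $f$ for which \eqref{eq:slow} has two phases, in a way that survives any error with small $\|r\|_*$.

\subsection{Rare faults}

A random subset $\mathcal F$ of a countable set is \emph{$\mu$-sparse} if $\PP(A\subset\mathcal F)\leqslant\mu^{|A|}$ for all finite $A$. Decompose the solution of \eqref{eq:slow} as $a=\tilde a+E$, with
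\[\tilde a_i(t)=\int_{-\infty}^te^{s-t}f_i(s,a(s))\dd s\,,\qquad E_i(t)=\int_{-\infty}^te^{s-t}\big(r_i(s)\dd s+\sigma\dd B_i(s)\big)\,.\]
Thus $\tilde a_i(0)=b$ and $\dot{\tilde a}_i=f_i-\tilde a_i$. Suppose that we are also given, at each site, at most $m$ continuous adapted processes $G$ with values in the unit ball of $\R^m$. Given $\delta>0$, the site $i$ is \emph{quiet} on $[n,n+1]$ if, for each of them,
\[\int_n^{n+1}|r_i|\dd t\leqslant\delta\,,\qquad\sup_{[n,n+1]}|E_i|\leqslant\delta\,,\qquad\sup_{t\in[n,n+1]}\Big|\sigma\int_n^tG\cdot\dd B_i\Big|\leqslant\delta\,.\]

\begin{lem}\label{lem:sparse}
Fix integers $d,m,L$ and $\delta,\mu>0$. Let $\mathcal F$ be the set of $(i,N)\in\Z^d\times\Z$ such that some site within distance $100$ of $i$ is not quiet on some $[n,n+1]\subset[(N-3)L,(N+1)L]$. There is $\sigma_0>0$, independent of $f$ and of the processes $G$, such that $\mathcal F$ is $\mu$-sparse whenever $\sigma\leqslant\sigma_0$ and $\|r\|_*\leqslant\sigma_0$.
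\end{lem}

\begin{proof}
Add the constant vectors $\mathbf e_1,\dots,\mathbf e_m$ to the processes $G$. Consider the following kinds of bad events at $(i,n)$: $\int_n^{n+1}|r_i|>\delta'$; $\int_n^{n+1}|E_i|>\delta'$; a given martingale $\sigma\int_n^tG\cdot\dd B_i$ reaches $\pm\delta'$ by time $n+1$. Since $\dd E=(r-E)\dd t+\sigma\dd B$, the site is quiet if none occurs, provided $\delta'/\delta$ is small.

Each kind occurs on a $\mu'$-sparse set, with $\mu'\to0$ as $\sigma_0\to0$. For the first two, this is Markov's inequality, as $\|E\|_*\leqslant C\sigma_0$ by Lemma~\ref{lem:norm}. For the last, stop the martingales indexed by $(i,n)\in A$ when they reach $\pm\delta'$. If all of them do, one of their $2^{|A|}$ signed sums equals $\delta'|A|$. Each signed sum is the final value of a martingale with bracket at most $\sigma_0^2|A|$, so the probability is at most $(2e^{-\delta'^2/(2\sigma_0^2)})^{|A|}$.

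Any finite set $A$ of pairs $(i,N)$ has a subset $A'$ with $|A'|\geqslant|A|/C$ whose space-time neighbourhoods are disjoint. If $A\subset\mathcal F$, each of these neighbourhoods contains a bad event. There are at most $C^{|A'|}$ choices of their positions and kinds, and in each choice at least $|A'|/C$ events have the same kind. Hence $\PP(A\subset\mathcal F)\leqslant(C\mu'^{1/C})^{|A'|}\leqslant\mu^{|A|}$ for small $\mu'$.
\end{proof}

Fix an odd $\Psi\in\mathcal C_b^\infty(\R,[-1,1])$ which equals $1$ on $[1/10,\infty)$.

\subsection{Dimension two and higher}

We use Toom's theorem \cite{Toom} in the following form, see also \cite[Proposition 8]{GT}. Let $A_1,A_2,A_3\subset\Z^d$ be finite sets whose convex hulls have no common point. For $s\in\{0,1\}^{\Z^d}$, let $\phi(s)_i=1$ if $s=1$ on one of the sets $i+A_l$, and $\phi(s)_i=0$ otherwise. If $s(0)\equiv1$ and the set of $(i,N)$ where $s_i(N+1)\neq\phi(s(N))_i$ is $\mu$-sparse, then $\sup_{i,N}\PP(s_i(N)=0)$ is bounded by a function of $\mu$ which vanishes as $\mu\to0$.

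\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $d\geqslant2$]
Take a single type, $m=1$, $b=1$ and
\[f_i(t,a)=\tfrac13\big(\Psi(a_i)+\Psi(a_{i+\mathbf e_1})+\Psi(a_{i+\mathbf e_2})\big)\,,\qquad t\geqslant0\,.\]
Apply Lemma~\ref{lem:sparse} with $L=3$, $\delta=1/20$ and a small $\mu$, then Theorem~\ref{thm:univ} with $\sigma,\varepsilon\leqslant\sigma_0$. We have $|\tilde a_i|\leqslant1$ and $|\dot{\tilde a}_i|\leqslant2$. Say that $i$ is \emph{up} when $\tilde a_i\geqslant1/4$.

Suppose that all sites involved are quiet. A site which is up has $\Psi(a_i)=1$ for the next $1/20$ units of time. If $i$ and $i+\mathbf e_l$ are up, with $l=1$ or $2$, then $f_i\geqslant1/3$ during this time, so $i$ stays up. Let $A_l=\{0,\mathbf e_l,\dots,60\mathbf e_l\}$. By iteration, if $i+A_l$ is up at time $t$, then $i$ is up on $[t,t+3]$. Let $A_3=(\mathbf e_1+A_1)\cup(\mathbf e_2+A_2)$. If $i+A_3$ is up at time $t$, then $f_i\geqslant1/3$ on $[t,t+3]$, and $\tilde a_i(t+3)\geqslant1/3-4e^{-3}/3>1/4$. The convex hulls of $A_1$ and $A_2$ meet only at $0$, which is not in the convex hull of $A_3$.

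By monotonicity, the indicator of the sites which are up at time $3N$ dominates the process defined by $s(0)\equiv1$ and $s_i(N+1)=\phi(s(N))_i\mathbf 1_{(i,N)\notin\mathcal F}$. Toom's theorem applies to $s$. Using $A_1$ for intermediate times, we get $\PP(a_i(t)\geqslant1/5)\geqslant0.99$ for all $i$ and $t\geqslant0$, if $\mu$ is small.

Average the law of $(X,Y)$ over times in $[0,n]$ and translations in $[-n,n]^d$. A limit point $\nu^+$ is a translation invariant steady state. By \eqref{eq:errors}, $\int\Psi(\mathcal A(x_0))\dd\nu^+\geqslant0.9$ if $\varepsilon$ is small. The same argument with $b=-1$ gives, for the same potential and temperatures, a steady state for which this integral is at most $-0.9$.
\end{proof}

\subsection{A reliable wire without a global clock}

This section does not involve diffusions. A \emph{rule of size $\rho$} is a map $\{0,1\}^{3\rho}\to\{0,1\}^\rho$ computed by a Boolean circuit with at most $\rho$ gates, a gate being any function of two bits. A \emph{network} of size $\rho$ is a sequence $\phi=(\phi_i)_{i\in\Z}$ of such rules. A \emph{history} gives each cell $i\in\Z$ a locally finite set of \emph{updates} in $\R_+$ and a right-continuous state $s_i:\R_+\to\{0,1\}^\rho$ which changes only at updates. The cell $i$ is \emph{correct} at time $t$ if the following holds.
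\begin{itemize}
\item It has an update in $(t-1,t]$.
\item If $t$ is an update, there is none in $(t-1/\rho,t)$, and $s_i(t)=\phi_i(s',s_i(t-),s'')$. Here each bit of $s'$ (resp. $s''$) is a value taken by the same bit of $s_{i-1}$ (resp. $s_{i+1}$) during $[t-1,t]$.
\end{itemize}
Different bits may thus be read at different times. We call $\mathcal F\subset\Z^2$ a \emph{fault set} if the cell $i$ is correct throughout $[n,n+1]$ whenever $n\geqslant20$ and $(i,n)\notin\mathcal F$. A cell \emph{displays} $c$ at $n$ if its first bit equals $c$ on $[n-3,n+1]$.

\begin{prop}\label{prop:wire}
There exist $\rho\geqslant20$ and $\mu\in(0,10^{-2})$ with the following property. For every $n_0$, there are networks $\phi^0,\phi^1$ of size $\rho$ which coincide on $[-n_0,n_0]$ and such that, in any random history of $\phi^c$ with a $\mu$-sparse fault set, the cell $0$ displays $c$ at $n$ with probability at least $0.99$, for all large $n$.
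\end{prop}

This is obtained by iterating the next lemma. Set $Q=\rho^3$ and $P=12000\rho^{19}$. The \emph{block} $I$ is the set of cells in $[IQ,(I+1)Q)$, and
\[\mathrm{Box}(I,N)=\Z^2\cap\big([(I-2)Q,(I+3)Q)\times[(N-8)P,(N+2)P)\big)\,.\]

\begin{lem}\label{lem:step}
Let $\rho$ be large enough. To each network $\phi^+$ of size $400\rho$ one can associate a network $\phi$ of size $\rho$, whose rules in the block $I$ depend only on $\phi_I^+$, and to each history $s$ a history $s^+$, such that the following holds whenever $\mathcal F$ is a fault set for $(s,\phi)$.
\begin{enumerate}[label=(\roman*)]
\item The set $\mathcal F^+$ of $(I,N)$ whose box contains two points of $\mathcal F$ at distance more than $20$ is a fault set for $(s^+,\phi^+)$.
\item If $N\geqslant20$, $\mathrm{Box}(I,N)\cap\mathcal F=\emptyset$ and the cell $I$ of $s^+$ displays $c$ at $N$, then all cells of the block $I$ display $c$ at all $n\in[NP,(N+1)P)$.
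\end{enumerate}
\end{lem}

\begin{proof}
Set $\ell=30\rho$ and $M=\rho^{17}$, so that $P=400\rho\ell M$. The first three steps define $\phi$ and the last three analyse it.

\step{Step 1: registers and targets.} Each block has one-bit \emph{registers}. There are $8\ell$ ordered \emph{clock} registers, whose sum is denoted by $w$. The other registers are grouped in triples, and the \emph{value} of a triple is its majority. There are one \emph{direction} triple, $400\rho$ \emph{output} triples, and one \emph{sample} triple for each output triple of the blocks $I-1,I,I+1$, which is called its origin.

Each register has a \emph{target}, which is a function of the current values of the registers and is common to the members of a triple. A triple \emph{holds} when its target is defined to be its own value. The targets are as follows.
\begin{itemize}
\item The first clock register which differs from the direction has the direction as target. Each other clock register has its own value as target.
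\item The direction has target $1$ if $w\leqslant\ell$, has target $0$ if $w\geqslant7\ell$, and holds otherwise.
\item A sample has the value of its origin as target if $w\leqslant2\ell$, and holds otherwise.
\item The outputs have target $\phi_I^+(\text{values of the samples})$ if $w\geqslant6\ell$, and hold otherwise.
\end{itemize}
A circuit with $O(\rho^2)$ gates computes all the targets of a block. Its registers and gates are called \emph{nodes}. Place them in the cells of rank $21,42,\dots$ of the block, registers first.

\step{Step 2: wires.} The block $I$ owns a bus of $5Q$ slots. It runs from the first cell of the block $I-1$ to the last cell of the block $I+1$, and then back to the first cell of the block $I$. Each cell thus carries five slots. A slot contains an address, designating one of these $3Q$ cells, a flag and a data bit.

The first slot is driven by a cyclic counter, which shows each address in turn for $60\rho Q$ updates and raises the flag during the middle third of them. (All counters reset illegal values to $0$.) At each update, every other slot copies the preceding one, with one exception: on the outward leg, a cell which reads its own address replaces the data bit by the value of its node. A cell of the block $I$ \emph{listens} to an address by storing the data bit of its return slot whenever this slot shows that address with the flag raised.

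A gate listens to its two inputs, and its value is the corresponding function of the stored bits. A register listens to the node which computes its target. In addition, every cell listens to the first register of the first output triple of its block, and stores the result as its first bit.

Suppose that the three blocks have had no fault for a time $400\rho Q^2$. A bit moves by one slot in time at most $2$, and so crosses the bus in time at most $10Q$. If a return slot has its flag raised at time $t$, the counter raised it at some time in $[t-10Q,t]$, and hence showed a single address during $[t-20Q,t]$. All addresses read on the bus during $[t-10Q,t]$ are then equal to this one. The data bit is therefore a value taken by the designated node during $[t-10Q,t]$. Conversely, each flag stays raised long enough to reach all listeners, and a full cycle of the counter lasts at most $180\rho Q^2$. So each stored bit is a value taken by the right node within the last $200\rho Q^2$ units of time.

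Set $D=300\rho Q^3$. Call $t$ \emph{reliable} if the three blocks have no fault and no switch of a register during $[t-D,t]$. By induction on the depth of the circuit, at a reliable time all the stored targets are the true ones.

\step{Step 3: the rule of a register.} A register works in rounds of $\rho M$ updates, which last between $M$ and $\rho M$. It counts the updates of the round at which the stored target equals its own value. At the end of the round, it switches if and only if this count is at most $\rho^{16}$, and resets its counters.

This completes the definition of $\phi$. A cell uses $O(\ln\rho)$ bits, and only copies, compares and increments them, which takes $O(\ln^2\rho)$ gates. Setting the unused bits to $0$, we obtain a network of size $\rho$.

From now on, let $N\geqslant20$ and $(I,N)\notin\mathcal F^+$. We study the blocks $I-1,I,I+1$ during $[(N-7)P,(N+2)P]$. The faults of the box are confined to a period of length $21$, and touch the cell of at most one register $v_*$. Outside this period, each register switches $O(\rho)$ times in any interval of length $2\rho M$. The unreliable times of a round are thus covered by $O(\rho Q)$ intervals of length $2D$. A round during which the cell is correct therefore has $O(\rho^2QD)=O(\rho^{15})$ unreliable updates, hence at most $\rho^{16}$.

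Take $M$ as the new unit of time. We claim the following for all registers and all times $t$, except for $v_*$ when $t$ is in an interval $J$ of length $3\rho$ which starts with the faults.
\begin{enumerate}[label=(R\arabic*)]
\item If a register switches to $c$ at time $t$, it has not switched during $(t-1,t)$, and its target equals $c$ on a subset of $[t-1,t]$ of measure more than $3/4$.
\item If its target equals $c$ throughout $[t-2\rho,t]$, its value at time $t$ is $c$.
\end{enumerate}
Indeed, outside the exception, the cell is correct during $[t-2\rho,t]$. In (R1), if the target differs from $c$ at a time of $[t-1,t)$, the next update is either unreliable or counted. There are at most $2\rho^{16}$ such updates, which account for a measure at most $2\rho^{16}/M<1/4$. In (R2), the last completed round lies in $[t-2\rho,t]$. Its count is at most $\rho^{16}$ if the register differed from $c$, and at least $\rho M-\rho^{16}$ otherwise. In both cases the round ends with the value $c$.

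\step{Step 4: triples.} Call a switch \emph{regular} unless it is a switch of $v_*$ during $J$. By (R1), if two regular switches are at most $1/2$ apart, they concern distinct registers which differed from their targets at a common time. This is impossible for two clock registers, and for switches in opposite directions within a triple. In particular,
\begin{equation}\label{eq:speed}
|w(t)-w(t')|\leqslant2|t-t'|+2\,,
\end{equation}
so that $w$ moves by at most $\ell-2$ in a time $10\rho$. Say that a triple is \emph{settled} at $c$ at time $t$ if its three registers equal $c$ and its target equals $c$ on $[t-1,t]$. We have three facts.
\begin{enumerate}[label=(T\arabic*)]
\item On an interval disjoint from $J$ where the target of a triple is at least (resp. at most) its value, the value is non-decreasing (resp. non-increasing) after the first unit of time.
\item If a triple holds, or has a constant target, during an interval of length $10\rho$, then it is settled at some time of this interval, later than its first unit.
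\item Once settled at $c$, a triple keeps the value $c$ as long as it holds or has target $c$. Its registers other than $v_*$ do not switch during this time.
\end{enumerate}
For (T1), suppose that a register switches to $0$ at $t$. By (R1), the target, and hence the value, was $0$ at some $t'\in(t-1/4,t)$. The two other registers were then $0$, and they cannot switch to $1$ in $(t',t]$. So the switch does not change the value. For (T2), choose a subinterval of length $3\rho$ disjoint from $J$. By (T1) the target is constant there after one unit, and (R2) applies. For (T3), the first switch of a register other than $v_*$ would contradict (R1).

\step{Step 5: the clock.} Every interval of length $100\rho\ell$ contains a time with $w\geqslant7\ell$ and a time with $w\leqslant\ell$. By symmetry, it suffices to rule out that $w<7\ell$ on an interval of length $40\rho\ell$ disjoint from $J$. By (T1), after one unit the direction is non-decreasing there. While the direction equals $c$, after one more unit the clock registers switch only to $c$, and by (R2) one of them does so in each period $2\rho$ until all equal $c$. The direction cannot remain $0$ for longer than $1+16\rho\ell+2\rho$, since its target is $1$ when $w=0$. Once it equals $1$, we get $w=8\ell$ within a time $1+16\rho\ell$, which is a contradiction.

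Set $t_0=0$. Let $t_n^-$ be the first time after $t_{n-1}$ with $w\leqslant2\ell$, and $t_n$ the first time after $t_n^-$ with $w\geqslant6\ell$. In the period under study, consecutive terms of this alternating sequence are between $\ell$ and $100\rho\ell$ apart.

We claim that $w$ reaches $7\ell$ during $[t_n,t_{n+1}^-)$. Let $t'$ be the last time before $t_n$ at which $w$ leaves $[0,2\ell]$. All triples hold on $[t',t_n)$. By (T2) and \eqref{eq:speed}, the direction settles at some $c$ while $w\leqslant3\ell$. By (T3) and (R1), the clock registers other than $v_*$ then switch only to $c$ until $w$ leaves $(\ell,7\ell)$. Since $w$ reaches $6\ell$, we have $c=1$. So $w\geqslant6\ell-1$ from $t_n$ until this exit, which proves the claim.

By \eqref{eq:speed}, it follows that $[t_n,t_{n+1}^-)$ contains an interval of length $10\rho$ on which $w\geqslant6\ell$. Symmetrically, $[t_n^-,t_n)$ contains one on which $w\leqslant2\ell$.

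\step{Step 6: the simulated history.} Let $u_n$ be the values of the samples at $t_n$. The updates of the cell $I$ of $s^+$ are the $t_n$, $n\geqslant1$, and its state on $[t_n,t_{n+1})$ is $\phi_I^+(u_n)$. Before $t_1$ it is $0$. This defines a history whatever the faults. We take $P$ as its unit of time, that is $400\rho\ell$ of the present units. By Step 5, its updates are spaced as required for the size $400\rho$.

The samples settle during $[t',t_n)$, so they keep the values $u_n$ on $[t_n,t_{n+1}^-)$. By Step 5 and (T2), the outputs settle at $\phi_I^+(u_n)$ before $t_{n+1}^-$. By (T3), each output then keeps its value until an update changes the corresponding bit of $s_I^+$. This has two consequences. First, on $[t_n^-,t_n)$ the outputs are equal to the state $s_I^+$. Second, at any time, the value of an output has been taken by the corresponding bit of $s_I^+$ within the last $100\rho\ell+1$ units. The same holds in the blocks $I\pm1$.

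Each bit of $u_n$ is a value taken by its origin during $[t_n^-,t_n)$. This is obvious if the origin takes both values. If it is constant, the sample settles at that constant by Step 5 and (T2), and keeps it by (T3). Hence the middle part of $u_n$ is $s_I^+(t_n-)$, and its other bits are values of $s_{I\pm1}^+$ which are less than $400\rho\ell$ units old. This proves (i).

In the situation of (ii) there is no register $v_*$. By (T3), all three registers of the first output triple equal $c$ during $[(N-2)P,(N+1)P]$, in the original units. By Step 2, this value is stored by all cells of the block during $[(N-1)P,(N+1)P]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wire}]
Fix a large $\rho$, let $\rho_k=400^k\rho$, and denote the corresponding parameters by $Q_k,P_k$. For an integer $K$, consider the network of size $\rho_K$ in which the cell $-1$ sets its first bit to $c$ and all other cells copy their left neighbour. Applying Lemma~\ref{lem:step} $K$ times gives a network $\phi^c$ of size $\rho$. Its rules on $[0,Q_0\cdots Q_{K-1})$ do not depend on $c$. A history with fault set $\mathcal F_0$ yields histories with fault sets $\mathcal F_k$ at all levels $k\leqslant K$.

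Let $\mu_0=\mu$ and $\mu_{k+1}=(50Q_kP_k\mu_k)^2$. Then $\PP(A\subset\mathcal F_k)\leqslant\mu_k^{|A|}$ for every set $A$ whose points are more than $20$ apart. This follows by induction: the boxes of such points are more than $20$ apart, each has $50Q_kP_k$ points, and each must contain two faults more than $20$ apart. Since $\sum_k2^{-k}\ln(50Q_kP_k)<\infty$, we have $\mu_k\leqslant(C\mu)^{2^k}$.

Fix a cell $i\in[0,Q_0\cdots Q_{K-1})$ and a large $n$. Let $(i_0,N_0)=(i,n)$ and $(i_{k+1},N_{k+1})=(\lfloor i_k/Q_k\rfloor,\lfloor N_k/P_k\rfloor)$, so that $i_K=0$. If $\mathcal F_K$ avoids $\{-1,0\}\times[N_K-7,N_K]$, the cell $0$ of level $K$ displays $c$ at $N_K$. If moreover $\mathcal F_k$ avoids $\mathrm{Box}(i_{k+1},N_{k+1})$ for all $k<K$, then the cell $i$ displays $c$ at $n$, by Lemma~\ref{lem:step}(ii). These conditions fail with probability at most $16\mu_K+\sum_k\sqrt{\mu_{k+1}}$, which is less than $0.01$ for all $K$ if $\mu$ is small. Take $K$ large and move the origin to the middle of $[0,Q_0\cdots Q_{K-1})$.
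\end{proof}

\subsection{Chains of oscillators}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) for $d=1$]
Take $\rho,\mu$ from Proposition~\ref{prop:wire}, and encode bits by $\pm1$. The types are the finitely many rules of size $\rho$, extended multilinearly to $[-1,1]^{3\rho}$. Let $m=2+4\rho$ and write
\[a_i=(z_i,u_i,o_i)\in\R^2\times\R^{3\rho}\times\R^\rho\]
for a clock, samples and outputs. Apply Lemma~\ref{lem:sparse} with $L=4000$ and a small absolute constant $\delta$, and set $\sigma=\sigma_0$.

\step{The drift.} Let $h$ be a smooth odd function with $h(x)=x$ near $0$, $h'>0$ on $(-1,1)$ and $h=1$ on $[1,\infty)$. For $y$ in $\R$ or $\R^2$, set
\[\psi(y)=\int_0^{|y|}h(x/\varsigma)\dd x\,,\qquad S(y)=\na\psi(y)=h(|y|/\varsigma)\frac y{|y|}\,.\]
Since $\Delta\psi\geqslant h'(|y|/\varsigma)/\varsigma$, we can fix $\varsigma\leqslant1/100$ so small that $|S|^2+\sigma^2\Delta\psi/2\geqslant3/4$ everywhere. Let $\chi_1:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$, and let $\chi_\pm=\chi_1(\pm\mathbf e_1\cdot S(z_i))$. For $t\geqslant0$, the three parts of $f_i$ are
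\[\begin{array}{ll}
\text{for }z_i:&S(z_i)+S(z_i)^\perp/100\,,\\
\text{for }u_i:&(1-\chi_+)S(u_i)+\chi_+S(o_{i-1},o_i,o_{i+1})\,,\\
\text{for }o_i:&(1-\chi_-)S(o_i)+\chi_-\phi_i(S(u_i))\,.
\end{array}\]
Here $\perp$ is the rotation by $\pi/2$, and in the last two lines $S$ acts on each coordinate separately. This is a sum of pair terms in $\mathcal C_b^\infty$. Apply Theorem~\ref{thm:univ} with $b=0$ and a small $\varepsilon\leqslant\sigma_0$. In Lemma~\ref{lem:sparse}, the processes $G$ are the $S(y)$, where $y$ is $z_i$ or a coordinate of $u_i$ or $o_i$.

\step{Behaviour of quiet sites.} Say that a coordinate of $u_i$ (resp. $o_i$) is \emph{closed} when $\chi_+=0$ (resp. $\chi_-=0$), and \emph{open} when this coefficient is $1$. Its \emph{input} is the quantity multiplied by $\chi_\pm$. Let $y$ be $z_i$ or a closed coordinate. Using $S(y)\cdot y\leqslant|y|\leqslant\psi(y)+\varsigma$, It\^o's formula gives
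\[\dd\psi(y)\geqslant\big(3/4-\varsigma-\psi(y)-|r_i|\big)\dd t+\sigma S(y)\cdot\dd B_i\,.\]
After two or more units of time in this regime at a quiet site,
\begin{equation}\label{eq:decide}
|y|\geqslant\psi(y)\geqslant0.74\,(1-e^{-2})-C\delta\geqslant0.6\,.
\end{equation}
This is where the noise is needed: it prevents a coordinate from remaining undecided.

Thus $1/2\leqslant|\tilde z_i|\leqslant1.01$. The angle $\vartheta$ of $\tilde z_i$ has speed $(1/100+O(\delta))/|\tilde z_i|\in[1/200,3/100]$, so a turn lasts between $200$ and $1300$. Moreover $\mathbf e_1\cdot S(z_i)=\cos\vartheta+O(\delta)$. Modulo $2\pi$, the samples are therefore open for $|\vartheta|\leqslant0.7$ and closed for $|\vartheta|\geqslant1.1$. The same holds for the outputs with $\vartheta-\pi$ in place of $\vartheta$.

Say that a coordinate $y$ \emph{shows} $c=\pm1$ if $c\tilde y\geqslant1/2$, in which case $S(y)=c$. It keeps showing $c$ as long as it is closed or has input $c$, since then $\dot{\tilde y}=c-\tilde y$. After being open with input $c$ for two units of time, it shows $c$, because $|\tilde y|\leqslant1$ initially. After being closed for two units of time, it shows one of the two values, by \eqref{eq:decide}.

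\step{The history.} Let the updates of the cell $i$ be the successive times at which $\mathbf e_1\cdot\tilde z_i$ reaches $0$ after having been at least $1/4$. They are locally finite since $\tilde z_i$ is Lipschitz. At an update, set $s_i=\phi_i(\mathrm{sign}\,u_i)$, with any convention at $0$ and before the first update. Take $L$ as the unit of time of this history. We check that the set $\mathcal F$ of Lemma~\ref{lem:sparse} is a fault set.

Let $(i,N)\notin\mathcal F$ with $N\geqslant20$. From time $(N-2)L$ to time $(N+1)L$, the updates of the cells $i-1,i,i+1$ are exactly their passages at $\vartheta=\pi/2$, and they are between $L/20$ and $L/3$ apart. At an update, the samples show definite values, which they keep until the outputs have opened and closed again. So the outputs show the new state from $\vartheta=\pi$ on, and each of them continues to do so until an update changes its bit.

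Consider an update of the cell $i$ at a time $t\in[NL,(N+1)L]$, and the last passage of $\vartheta$ through $[-1.1,1.1]$. During this passage the outputs of $i$ show $s_i(t-)$. If a bit of $s_{i\pm1}$ is constant on $[t-L,t]$, the corresponding output shows it during the whole passage as well. The samples acquire these values and keep them until $t$. If a bit of $s_{i\pm1}$ is not constant on $[t-L,t]$, both values are allowed. So the cell $i$ is correct.

\step{Two steady states.} For each $n_0$, use as types the two networks of Proposition~\ref{prop:wire}. They give temperature profiles $T^{n_0,\pm}$ which coincide on $[-n_0,n_0]$, for one and the same potential. If the cell $0$ displays $c$ at $N$ and $(0,N)\notin\mathcal F$, its first output shows $c$ on $[NL,(N+1)L]$. For large $N$, this has probability at least $0.98$. Let $\mathcal A'$ be the coordinate of $\mathcal A$ corresponding to the first output. By \eqref{eq:errors}, time averaging gives steady states $\nu^{n_0,\pm}$ for these profiles such that
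\[\pm\int\Psi(\mathcal A'(x_0))\dd\nu^{n_0,\pm}\geqslant0.9\,,\]
with second moments bounded uniformly in $n_0$.

Along a subsequence, both profiles converge site by site to a common profile $T$, and $\nu^{n_0,\pm}$ converge weakly to measures $\nu^\pm$. By Gronwall's lemma in $\mathcal H_1$, the solutions with profiles $T^{n_0,\pm}$ converge in $L^1$ to the solution with profile $T$ at each fixed time, uniformly in the initial condition. Testing against bounded Lipschitz functions, we see that $\nu^+$ and $\nu^-$ are both steady states for $T$. The last inequality passes to the limit, so they are distinct.
\end{proof}

\end{document}
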